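# The Lower Tight Bound of Fourier Discrepancies Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the tight bounds between the Fourier Discrepancy and the Total Variation distance extend to other frequency weights and to grids of odd size. We compute the lower tight bound on odd grids. If the weights are perturbed by a relative amount $\delta$, this formula remains correct within a factor $1+\delta$. We prove that achieving a factor $1+c\delta$ is NP-hard, for an absolute constant $c>0$. The main step shows that maximising a positive semidefinite circulant quadratic form over sign vectors has no polynomial-time approximation scheme, unless P = NP. Finally, for decreasing weights, we show that the bound has a closed form on even grids and is NP-hard to compute on odd ones.

## I. Introduction

Inequalities between discrepancies allow one to transfer a guarantee from one way of comparing probability measures to another. The best such inequalities are the tight bounds, which give the extreme values of one discrepancy when the other is fixed. In [1], Auricchio, Codegoni, Gualandi and Zambon study them for the Fourier Discrepancy and the Total Variation, on a grid with an even number $N$ of points. They reduce the upper tight bound to a search over pairs of Dirac masses, and they find the lower one in closed form. The journal version [2] considers a parametric family of such discrepancies.

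The argument for the upper tight bound uses only convexity and homogeneity, so it works for all $N$ and all frequency weights. We show that, unless P = NP, the lower tight bound has no efficient description of this generality, even an approximate one. This holds for weights arbitrarily close to those of [1].

The problem amounts to maximising a positive semidefinite circulant form over sign vectors. For general positive semidefinite matrices, the approximation factor $\pi/2$ is achievable [3], and any smaller factor is NP-hard [4]. That hardness does not pass to circulant matrices, for which the factor $\pi^2/8$ is elementary. Indeed, the signs of a leading eigenvector solve many circulant instances in experiments [5]. Under translation invariance, hardness is known for the clique and chromatic numbers of Cayley graphs [6], [7] and for tiling problems [8]. We know of no earlier constant-factor hardness for circulant quadratic forms. The difficulty is that the encoded instance must influence a constant fraction of the spectral mass, while the form cannot distinguish any two positions.

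In Section II, we fix the notation and recall our tools. In Section III, we give the explicit bounds. Then, in Section IV, we prove the hardness result for circulant forms (Theorem 6). Finally, in Section V, we apply it to perturbed weights (Theorem 8) and to decreasing weights (Theorem 10), and we state an open problem.

## II. Weighted Fourier Discrepancies and Tools

### A. Weighted Fourier Discrepancies

We identify the grid with $\mathbb Z_N$ and set $|k|:=\min(k,N-k)$ for $0\le k<N$. We write $\hat f_k:=\sum_j f_je^{-2\pi ijk/N}$ and $TV(\mu,\nu):=\frac12\sum_j|\mu_j-\nu_j|$. Expectations, inner products and norms refer to the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm.

**Definition 1.** Given positive rational weights with $b_k=b_{N-k}$, and $\theta\in(0,1]$, we set
$$\mathbb F_b^2(\mu,\nu):=\sum_{k=1}^{N-1}b_k|\hat\mu_k-\hat\nu_k|^2,\qquad C_L^b(\theta):=\inf_{TV(\mu,\nu)=\theta}\mathbb F_b(\mu,\nu).$$

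The discrepancy of [1] has weights $b^\star_k=1/(2|k|^2)$, except that $b^\star_{N/2}=1/N^2$. For odd $N$ we use the same weights, and the exception does not arise. For $0<\delta\le\frac12$, we call $b$ a *$\delta$-perturbation* if $(1-\delta)b_k^\star\le b_k\le b_k^\star$ for all $k$.

**Definition 2.** A *multiplier* is a real vector $w$ on $\mathbb Z_N$ with $w_k=w_{-k}$. We set
$$Q_w(f):=\frac1{N^2}\sum_{k}w_k|\hat f_k|^2,\qquad M(w):=\max_{f\in\{\pm1\}^N}Q_w(f).$$

Every translation-invariant real quadratic form equals some $Q_w$, so it is also invariant under the reflection $j\mapsto-j$. If $|w_k|\le C$ and two sign vectors differ in a fraction $\rho$ of their entries, then
$$|Q_w(f)-Q_w(f')|\le C\|f-f'\|\,\|f+f'\|\le4C\sqrt\rho.\tag{1}$$

In computational statements, weights and multipliers are given as full lists of rationals. To approximate $X$ within a factor $\alpha$ means to return a number in $[X,\alpha X]$.

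### B. Tools

We use three published results.

- **Colouring** [9]. For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic.
- **Expansion** [10]. Consider the four permutations of $\mathbb Z_s^2$ sending $(x,y)$ to $(x,x+y)$, $(x,x+y+1)$, $(x+y,y)$ and $(x+y+1,y)$. The images of any set $A$ together contain at least $d_0|A|(1-|A|/s^2)$ points outside $A$, where $d_0=(2-\sqrt3)/4$.
- **Linnik's theorem** [11]. The least prime congruent to $1$ modulo $m$ is $m^{O(1)}$.

A *$B_3$ set* is a set in which a sum of three elements determines the multiset of its summands. With $K=4s^2$, the integers $j+Kj^2+K^2j^3$, $1\le j\le s$, form such a set, since a sum reveals the first three power sums of the indices.

If the frequencies of a trigonometric polynomial $P$ lie in a $B_3$ set, then
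$$\|P\|_4^4\le2\|P\|^4,\qquad\|P\|_6^6\le6\|P\|^6.\tag{2}$$
This classical fact [12] follows from Cauchy–Schwarz, since each frequency of $P^2$ or $P^3$ comes from at most $2$ or $6$ ordered tuples.

## III. Explicit Bounds

**Proposition 1.** *Let $w_0=0$ and $w_k=1/b_k$ for $k\neq0$. Then*
$$C_L^b(\theta)=\frac{2\theta}{\sqrt{M(w)}}.$$

*Proof.* Let $\Delta$ be a real vector with zero sum and $f$ a sign vector. By Parseval and Cauchy–Schwarz,
$$\sum_jf_j\Delta_j=\frac1N\sum_{k\ne0}\overline{\hat f_k}\hat\Delta_k\le\sqrt{Q_w(f)}\;\mathbb F_b(\Delta),$$
with equality when $\hat\Delta_k=w_k\hat f_k$. The maximum of the left side over $f$ is $2TV(\Delta)$. Hence the largest value of $2TV(\Delta)/\mathbb F_b(\Delta)$ is $\sqrt{M(w)}$. By [1, Proposition 5], each non-zero $\Delta$ is a multiple of some $\mu-\nu$ with $TV(\mu,\nu)=\theta$. ∎

The next result is the usual rounding of a leading eigenvector.

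**Proposition 2.** *With $b_{\min}:=\min_kb_k$, we have*
$$2\theta\sqrt{b_{\min}}\le C_L^b(\theta)\le\frac{\pi}{\sqrt8}\cdot2\theta\sqrt{b_{\min}}.$$
*The first inequality is an equality if $N$ is even and $b_{N/2}=b_{\min}$.*

*Proof.* Parseval gives $M(w)\le1/b_{\min}$, and $f_j=(-1)^j$ attains this if $b_{N/2}=b_{\min}$. Otherwise, take $k\neq N/2$ with $b_k=b_{\min}$. By averaging, some $\varphi$ satisfies $\mathbb E_j|\cos(2\pi jk/N+\varphi)|\ge2/\pi$. The signs $f$ of these cosines satisfy $|\hat f_{\pm k}|\ge2N/\pi$, so $M(w)\ge8/(\pi^2b_{\min})$. ∎

**Remark 1.** On even grids, the equality case covers all $\delta$-perturbations and all weights decreasing in $|k|$. In particular, it recovers the value $2\theta/N$ of [1, Theorem 5]. It avoids [1, Lemma 4], where the minimum over the simplex is in fact attained at an interior point.

**Proposition 3.** *For odd $N\geq 3$,*
$$C_L^{b^\star}(\theta)=\theta N\Bigg(\sum_{k=1}^{(N-1)/2}\frac{k^2}{\cos^2(\pi k/N)}\Bigg)^{-1/2}.\tag{3}$$

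The proof is given in Appendix A.

**Remark 2.** If $b$ is a $\delta$-perturbation, then $\sqrt{1-\delta}\,\mathbb F_{b^\star}\le\mathbb F_b\le\mathbb F_{b^\star}$. Thus (3) approximates $C_L^b(\theta)$ within the factor $(1-\delta)^{-1/2}\le1+\delta$.

## IV. Circulant Quadratic Forms

In this section, we encode graph colouring in a bounded multiplier. Each position announces a vertex and a colour by oscillating at a frequency reserved for that pair. A convolution operator can translate different frequencies by different amounts, so it can bring the announcements of adjacent vertices together. We then convert these tests into a single quadratic form on sign vectors. All constants are independent of the graph.

### A. Partial colourings

Let $\pi_1,\dots,\pi_9$ be permutations of $\mathbb Z_n$, let $A\subseteq\mathbb Z_n$, and let $\gamma:A\to\{1,2,3\}$. A pair $(r,i)$ with $r\in A$ *fails* if $\pi_ir\notin A$, or if $i\le5$ and $\gamma(\pi_ir)=\gamma(r)$.

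The next lemma uses the standard device of adding an expander, as in [13].

**Lemma 1.** *For some $\kappa>0$, it is NP-hard, with $n$ a power of $25$, to distinguish the following cases.*

- *YES: some colouring of $A=\mathbb Z_n$ has no failing pair.*
- *NO: every $(A,\gamma)$ has at least $\kappa|A|$ failing pairs.*

*Proof.* Take a 5-regular graph on $n_0$ vertices. By repeated bipartite matching, write its adjacency matrix as the sum of the matrices of five permutations $\pi_1,\dots,\pi_5$. Let $n\le50n_0$ be the least power of $25$ that is at least $n_0+2$. Add $n-n_0$ vertices, on which all five permutations act as the same cycle. Let $\pi_6,\dots,\pi_9$ be the expanding permutations, transported by any bijection with $\mathbb Z_{\sqrt n}^2$.

A 3-colourable graph gives the YES case. In the other case, put $\varepsilon_1=\varepsilon_0/100$. Every colouring of $\mathbb Z_n$ has at least $\varepsilon_0n_0\ge2\varepsilon_1n$ vertices $r$ with $\gamma(\pi_ir)=\gamma(r)$ for some $i\le5$.

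If $|A|\ge(1-\varepsilon_1)n$, extend $\gamma$ arbitrarily. At least $\varepsilon_1n$ of these vertices lie in $A$, and each gives a failing pair. If $A$ is smaller, expansion gives at least $d_0\varepsilon_1|A|$ failing pairs. We take $\kappa=d_0\varepsilon_1$. ∎

### B. Unimodular functions

A *label* is a pair $\ell=(r,\gamma)\in\mathbb Z_n\times\{1,2,3\}$. The ordered pair of labels $((r,\gamma),(r',\gamma'))$ is *$i$-admissible* if $r'=\pi_ir$ and, when $i\le5$, also $\gamma'\ne\gamma$.

Index a $B_3$ set of positive integers $a_\ell=O(n^7)$ by the labels. Choose a prime $p=n^{O(1)}$ larger than $3\max a_\ell$ and than the constants $R$ and $q$ fixed below. The set is then $B_3$ modulo $p$. In particular, $2a_\ell+a_{\ell'}$ determines the ordered pair $(\ell,\ell')$.

Let $G:=\mathbb Z_n\times\mathbb Z_p$ and $\chi_a(x):=e^{2\pi iax/p}$. We expand functions on $G$ as $F(z,x)=\sum_aF^{[a]}(z)\chi_a(x)$. The projection $\Pi_0$ keeps the frequencies $a_\ell$. For $1\le i\le9$, the projection $\Pi_i$ keeps the frequencies $2a_\ell+a_{\ell'}$ with $(\ell,\ell')$ $i$-admissible. We also define
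$$T_iF(z,x):=\sum_{\ell=(r,\gamma)}F^{[a_\ell]}(z+r-\pi_i^{-1}r)\,\chi_{a_\ell}(x).$$
All these operators commute with the translations of $G$ and have norm at most $1$. Moreover, $T_i=\Pi_0T_i\Pi_0$.

For functions $F_0,\dots,F_9$ of modulus one on $G$, define the score
$$\mathcal S:=\sum_{i=1}^9\Big(\operatorname{Re}\langle T_iF_0,F_i\rangle+\|\Pi_i(F_0^2F_i)\|^2\Big).$$
Each of its $18$ terms is at most $1$.

To recover labels from a high score, we need the following analogue of the Friedgut–Kalai–Naor theorem [14]. It is proved in Appendix B.

**Lemma 2.** *Let $\psi:\mathbb Z_p\to\mathbb C$ have modulus one and distance $\varepsilon$ from the span of the $\chi_{a_\ell}$. Then $\|\psi-\omega\chi_{a_\ell}\|^2\le20\sqrt\varepsilon$ for some label $\ell$ and some $|\omega|=1$.*

**Lemma 3.** *In the YES case, $\mathcal S=18$ is attained. There is a constant $\eta>0$ such that, in the NO case, $\mathcal S\le18-\eta$ always.*

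*Proof.* Given a colouring $\gamma$ with no failing pair, set
$$F_0(z,x)=\chi_{a_{(z,\gamma(z))}}(x),\qquad F_i(z,x)=F_0(\pi_iz,x).\tag{4}$$
Then $T_iF_0=F_i$, and $\Pi_i$ fixes $F_0^2F_i$. Hence $\mathcal S=18$.

In the NO case, suppose that $\mathcal S>18-\eta$, with $\eta<1$. Every term then exceeds $1-\eta$, so
$$\|F_0-\Pi_0F_0\|^2\le2\eta,\qquad\|F_i-T_iF_0\|^2\le2\eta.$$
Apply Lemma 2 for each $z$, and then Jensen's inequality. We obtain labels $\ell(z)=(r(z),\gamma(z))$ and a unimodular function $H(z,x)=\omega(z)\chi_{a_{\ell(z)}}(x)$ with
$$\|F_0-H\|\le\zeta:=\sqrt{20}\,(2\eta)^{1/8}.$$
It follows that
$$\|F_0^2F_i-H^2\,T_iH\|\le\|F_0^2-H^2\|+\|F_i-T_iH\|\le3\zeta+\sqrt{2\eta}.$$
If $\eta$ is small enough in terms of $\kappa$, this gives
$$\|\Pi_i(H^2\,T_iH)\|^2>1-\kappa/9\qquad(1\le i\le9).\tag{5}$$

Fix $z$. The function $(H^2\,T_iH)(z,\cdot)$ is a sum of unimodular multiples of the distinct characters $\chi_{2a_{\ell(z)}+a_{\ell'}}$. The sum runs over the labels $\ell'=(r',\gamma')$ such that $\ell(z+r'-\pi_i^{-1}r')=\ell'$.

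Admissibility forces $r'=\pi_ir(z)$, so $\Pi_i$ keeps at most one term. It keeps one exactly when
$$\big(\ell(z),\ \ell(z-r(z)+\pi_ir(z))\big)\ \text{ is $i$-admissible}.\tag{6}$$
By (5), fewer than $\kappa n$ pairs $(z,i)$ violate (6).

We now group the positions by their offset $o=z-r(z)$. Define
$$A_o:=\{s\in\mathbb Z_n:\ r(s+o)=s\},\qquad\gamma_o(s):=\gamma(s+o).$$
Every $z$ is uniquely of the form $s+o$ with $s\in A_o$, so $\sum_o|A_o|=n$. The second position in (6) is $\pi_is+o$. Therefore $(z,i)$ violates (6) exactly when $(s,i)$ fails for $(A_o,\gamma_o)$. There are at least $\sum_o\kappa|A_o|=\kappa n$ such pairs, a contradiction. ∎

### C. A finite alphabet

Let $\Sigma$ be the set of tuples $\sigma=(\sigma_0,\dots,\sigma_9)$ of $R$-th roots of unity. We regard a map $\phi:G\to\Sigma$ as a choice of $F_0,\dots,F_9$, and we write $g_\sigma$ for the indicator of $\{\phi=\sigma\}$. Then $\mathcal S(\phi)=\sum_{\sigma,\tau}B_{\sigma\tau}(g_\sigma,g_\tau)$, where
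$$B_{\sigma\tau}(g,g'):=\sum_{i=1}^9\operatorname{Re}\Big(\sigma_0\overline{\tau_i}\langle T_ig,g'\rangle+\sigma_0^2\sigma_i\overline{\tau_0^2\tau_i}\langle\Pi_ig,g'\rangle\Big).$$

The next subsection requires the diagonal forms to be independent of $\sigma$. Let $\mathcal S'(\phi)$ be the sum obtained by replacing each $B_{\sigma\sigma}$ with
$$B_0(g,g'):=\sum_{i=1}^9\operatorname{Re}\big(\langle\Pi_ig,g'\rangle-\langle\Pi_0g,g'\rangle\big).$$

**Lemma 4.** *For a sufficiently large constant $R$, we have $\max\mathcal S'\ge18-\eta/3$ in the YES case and $\max\mathcal S'\le18-\eta$ in the NO case.*

*Proof.* Since $|\langle T_ig,g\rangle|\le\|\Pi_0g\|^2$,
$$0\le\mathcal S(\phi)-\mathcal S'(\phi)\le18\sum_\sigma\|\Pi_0g_\sigma\|^2.\tag{7}$$
This settles the NO case.

In the YES case, round the functions (4) to the nearest $R$-th roots of unity. The resulting $\phi$ has $\mathcal S(\phi)\ge18-O(1/R)$.

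Fix $z$, and let $\rho_\sigma$ be the mean of $g=g_\sigma(z,\cdot)$. Since $F_0(z,\cdot)$ runs over all $p$-th roots of unity and $p>R$, we have $\rho_\sigma\le2/R$. On $\mathbb Z_p$, Hölder's inequality and (2) give
$$\|\Pi_0g\|^2\le\|g\|_{4/3}\|\Pi_0g\|_4\le2^{1/4}\rho_\sigma^{3/4}\|\Pi_0g\|.$$
Thus $\sum_\sigma\|\Pi_0g_\sigma(z,\cdot)\|^2\le\sqrt2\sum_\sigma\rho_\sigma^{3/2}\le2/\sqrt R$. Averaging over $z$ and using (7) proves the claim. ∎

### D. Sign vectors

Fix a $B_3$ set $\Lambda=\{\lambda_\sigma:\sigma\in\Sigma\}$ of positive integers and a prime $q>6\max\Lambda$. We regard $\Lambda$ and $D:=\Lambda-\Lambda$ as subsets of $\mathbb Z_{2q}$. There, $\Lambda$ is still $B_3$ and $D\cap(D+q)=\emptyset$. Each non-zero $d\in D$ is uniquely of the form $\lambda_\tau-\lambda_\sigma$, and we put $B_d:=B_{\sigma\tau}$.

We use the following property, whose proof is the clique argument of [6] (see also [7, Lemma 6.1]):
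$$X-X\subseteq D\ \Longrightarrow\ X\text{ lies in a translate of }\Lambda\text{ or of }-\Lambda.\tag{8}$$
To prove it, assume $0\in X$. For two non-zero elements $\lambda_\tau-\lambda_\sigma$ and $\lambda_{\tau'}-\lambda_{\sigma'}$ of $X$, write their difference as $\lambda_\alpha-\lambda_\beta$. The multisets $\{\tau,\sigma',\beta\}$ and $\{\sigma,\tau',\alpha\}$ then coincide, which forces $\tau=\tau'$ or $\sigma=\sigma'$. Ordered pairs that pairwise agree in some coordinate all agree in the same coordinate, and (8) follows.

We encode letters by the *half circles*
$$u_h(t):=\operatorname{sign}\cos\frac{\pi(2t-h)}q,\qquad t\in\mathbb Z_q,\quad h\in\mathbb Z_{2q}.$$
They satisfy
$$u_{h+2}(t)=u_h(t-1),\qquad u_{h+q}=-u_h,\qquad u_{-h}(t)=u_h(-t).\tag{9}$$

The half circles are exactly the sign vectors that maximise $|\hat u_1|$. Indeed, a maximiser agrees in sign with some $\cos(2\pi t/q-\varphi)$ wherever this is non-zero. Since $q$ is odd, there is at most one zero, and either sign there gives a half circle. By (9), all half circles give the same value.

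The difference $u_{h+1}-u_h$ is supported at exactly one point. Together with (9), this shows that $u_0,\dots,u_{q-1}$ is a basis of $\mathbb R^q$. Hence there are linear functionals $W_j$, $j\in\mathbb Z_{2q}$, with
$$W_j(u_h)=\mathbf 1_{j=h}-\mathbf 1_{j=h+q}.$$

For $f:\mathbb Z_q\times G\to\mathbb R$, let $f_y:=f(\cdot,y)$, and let $W_jf$ be the function $y\mapsto W_j(f_y)$. Define
$$\mathcal Q_0(f):=\frac12\sum_{j\in\mathbb Z_{2q}}\sum_{d\in D}B_d(W_jf,W_{j+d}f),$$
$$\mathcal Q_1(f):=\frac12\sum_{j\in\mathbb Z_{2q}}\sum_{d\in D}\mathbb E[W_jf]\,\mathbb E[W_{j+d}f],\qquad\mathcal Q_2(f):=\frac{\mathbb E_y|(\widehat{f_y})_1|^2}{|(\widehat{u_0})_1|^2}.$$
These quadratic forms are translation invariant on $\mathbb Z_q\times G$, because a translation in $t$ only shifts the index $j$. They satisfy $|\mathcal Q_i(f)|\le C\|f\|^2$, with $C$ depending only on $q$.

**Lemma 5.** *There are constants $K_1,K_2$ such that*
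$$\mathcal Q(f):=\mathcal Q_0(f)+K_1\big(\mathcal Q_1(f)-\|f\|^2\big)+K_2\big(\mathcal Q_2(f)-\|f\|^2\big)$$
*satisfies $\max\mathcal S'\le\max_f\mathcal Q(f)\le\max\mathcal S'+\eta/3$, where $f$ ranges over sign vectors.*

*Proof.* Given $\phi$, let $f_y=u_{\lambda_{\phi(y)}}$. Then $W_jf$ equals $g_\sigma$ for $j=\lambda_\sigma$, equals $-g_\sigma$ for $j=\lambda_\sigma+q$, and vanishes otherwise. Thus $\mathcal Q_0(f)=\mathcal S'(\phi)$ and $\mathcal Q_1(f)=\mathcal Q_2(f)=1$. This proves the first inequality.

Next, suppose that $f_y=u_{h(y)}$ for an arbitrary $h:G\to\mathbb Z_{2q}$. For independent uniform $y,y'$,
$$\mathcal Q_1(f)=\Pr[h(y')-h(y)\in D]-\Pr[h(y')-h(y)\in D+q].$$
Write $1-\mathcal Q_1(f)=\beta^2$ with $\beta\geq0$, so that $\Pr[h(y')-h(y)\notin D]\le\beta^2$. The values that $h$ takes with probability greater than $\beta$ form a set $X$ with $X-X\subseteq D$. By (8), after changing $h$ on a fraction at most $2q\beta$ of $G$, its range lies in a translate of $\Lambda$ or $-\Lambda$.

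By (9), translations, a change of sign and the reflection $(t,y)\mapsto(-t,-y)$ move this range into $\Lambda$. These operations preserve $\mathcal Q_0$. Hence (1) gives
$$\mathcal Q(f)\le\max\mathcal S'+4C\sqrt{2q\beta}-K_1\beta^2\le\max\mathcal S'+\eta/6,$$
where the last step holds for all $\beta\ge0$ once $K_1$ is large enough.

Finally, let $f$ be any sign vector, and let $\rho$ be the fraction of $y$ for which $f_y$ is not a half circle. Then $1-\mathcal Q_2(f)\ge c_q\rho$ for some $c_q>0$. Replacing those $f_y$ with $u_0$ and using (1), we obtain
$$\mathcal Q(f)\le\max\mathcal S'+\eta/6+4C(1+K_1)\sqrt\rho-K_2c_q\rho.$$
For large $K_2$, the last two terms sum to at most $\eta/6$ for all $\rho\ge0$. ∎

We can now conclude the reduction.

**Theorem 6.** *There is $c_0>0$ such that the following problem is NP-hard: given $m$ coprime to $6$ and a multiplier $v$ on $\mathbb Z_m$ with entries in $[0,1]$, compute $M(v)$ within additive error $c_0$.*

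*Proof.* The group $\mathbb Z_q\times G$ is cyclic of order $m=qnp=n^{O(1)}$, and $m$ is coprime to $6$. Hence $\mathcal Q=Q_{v'}$ for a multiplier bounded by a constant $C'$. Its entries can be computed to any fixed accuracy in polynomial time.

By Lemmas 4 and 5, $M(v')\ge18-\eta/3$ in the YES case and $M(v')\le18-2\eta/3$ in the NO case. For $v=(v'+C')/(2C')$, Parseval gives $M(v)=(M(v')+C')/(2C')$. The two cases are separated by $\eta/(6C')$, and a constant gap survives a sufficiently fine rational rounding. ∎

Since $M(v)\le1$, it is also NP-hard to approximate $M(v)$ within the factor $1+c_0$.

## V. Hardness of the Lower Tight Bound

### A. Perturbed weights

We first move the hard instance close to the highest frequency.

**Lemma 7.** *Let $v$ be a multiplier on $\mathbb Z_m$, and define $\tilde v_k:=v_{k\bmod m}$ on $\mathbb Z_{Lm}$. Then $M(\tilde v)=M(v)$. Moreover, some maximiser has $f_j=f_{j+1}$ for at most a fraction $1/L$ of the indices.*

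*Proof.* The operator with multiplier $\tilde v$ acts as the multiplier $v$ on each subsequence $(f_{Li+t})_{i\in\mathbb Z_m}$, $0\le t<L$, as one checks on characters. Thus $Q_{\tilde v}(f)$ is the average of $Q_v$ over these subsequences. If $g$ maximises $Q_v$, we take $f_{Li+t}=(-1)^tg_i$. ∎

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For every fixed rational $\delta\in(0,\frac12]$, it is NP-hard to approximate $C_L^b(1)$ within the factor $1+c\delta$, where $N$ is odd and $b$ is a $\delta$-perturbation.*

*Proof.* Take $v$ as in Theorem 6, fix an odd $L$ with $4/\sqrt L\le\delta c_0/2$, and let $N=Lm$. Set
$$w_k:=2|k|^2(1+\delta\tilde v_k).$$
Then $w_0=0$, and $b_k=1/w_k$ defines a $\delta$-perturbation.

For $s=2|k|/N\in[0,1]$, we have $1-s^2\le2(1-s)\le2\cos(\pi s/2)$. Therefore
$$1+\delta\tilde v_k-4|\cos(\pi k/N)|\le\frac{2w_k}{N^2}\le1+\delta\tilde v_k.$$
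The maximiser $f$ of Lemma 7 satisfies
$$\frac1{N^2}\sum_k\cos^2(\pi k/N)|\hat f_k|^2=\mathbb E_j\Big(\frac{f_j+f_{j+1}}2\Big)^2\le\frac1L.$$
By Cauchy–Schwarz,
$$1+\delta M(v)-\frac4{\sqrt L}\le\frac{2M(w)}{N^2}\le1+\delta M(v).$$

The middle term is at most $2$. By Proposition 1, an approximation of $C_L^b(1)$ within $1+c\delta$ determines it within additive error $4c\delta$. With $c=c_0/8$, this determines $M(v)$ within $c_0$. ∎

**Remark 3.** By Remark 2, the order in $\delta$ is sharp. Unless P = NP, no polynomial-time algorithm improves by more than a constant factor on the worst-case relative error of (3), which ignores the perturbation.

The proof also works with even $L$, if the reference weight at $N/2$ is $2/N^2$ instead of $1/N^2$. In particular, for arbitrary weights the problem is hard on grids of either parity.

### B. Decreasing weights

The weights of Theorem 8 need not be monotone. We now show that monotonicity, which gives a closed form on even grids, does not suffice on odd ones.

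For a multiplier $v$ on $\mathbb Z_n$, with $n$ odd, let $M_1(v)$ be the maximum of $Q_v(g)$ over the sign vectors with sum $1$.

The maximiser in Lemma 7 has $|\mathbb Ef|\le1/L$. Up to a global sign, it reaches sum $1$ after changing at most a fraction $1/L$ of its entries. On vectors with sum $1$, deleting the zero frequency changes the form by at most $(Lm)^{-2}$. Take $L$ large and coprime to $6$, and use (1) and Theorem 6. It follows that computing $M_1(v)$ within $c_0/2$ is NP-hard, for $n\ge5$ coprime to $6$, $0\le v_k\le1$ and $v_0=0$.

Given such a $v$, let $p=an+1$ be the least prime congruent to $1$ modulo $2n$, and put $N=3pn$. By Linnik's theorem, $N=n^{O(1)}$. We identify $j\in\mathbb Z_N$ with its residues $(z,x,y)\in\mathbb Z_3\times\mathbb Z_p\times\mathbb Z_n$. A frequency $k$ has corresponding components $(k_z,k_x,k_y)$. Here $k_x=0$ exactly when $p\mid k$, and $k_y=0$ exactly when $n\mid k$.

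For a sign vector $f$, define
$$E_1:=\frac1{N^2}\sum_{|k|<n}|\hat f_k|^2,\qquad E_2:=\mathbb E_jf_jf_{j+1},$$
$$E_3:=\mathbb E_{z,x}\operatorname{Var}_yf(z,x,y),\qquad E_4:=\mathbb E_{z,x}Q_v(f(z,x,\cdot)).$$

**Lemma 9.** *Minimise $E_1$, then $E_2$ among the minimisers, and then $E_3$ among those. The successive minima are*
$$e_1=\frac1{N^2},\qquad e_2=\frac{a(n-1)-np}N,\qquad e_3=\frac{1-n^{-2}}3.$$
*At each stage, every other value exceeds the minimum by at least $N^{-2N}$. The maximum of $E_4$ over the final minimisers is $M_1(v)/3$.*

*Proof.* Since $N$ is odd, $E_1\ge N^{-2}$. Equality means that $\sum_jf_j=\pm1$ and $\hat f_k=0$ for $0<|k|<n$. A non-zero $\hat f_k$ is an algebraic integer of degree less than $N$ whose conjugates have modulus at most $N$. Thus $|\hat f_k|\ge N^{1-N}$, which gives the first gap.

The coefficients $\hat f_k$ and $\hat f_{\gcd(k,N)}$ are Galois conjugates. If neither $p$ nor $n$ divides $k$, then $\gcd(k,N)\le3n/5<n$. Conversely, neither divides $k$ when $0<|k|<n$.

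Hence the vanishing condition says that $\hat f_k=0$ whenever both $k_x$ and $k_y$ are non-zero. Equivalently, each of the three slices $f(z,\cdot,\cdot)$ is a function of $x$ plus a function of $y$. As a slice takes at most two values, it depends on at most one variable.

Assume this structure and, by symmetry, that $\sum_jf_j=1$. Call a slice a *$y$-slice* if it is a non-constant function of $y$. Let $B$ be the total of the sums over $y$ of the $y$-slices. Let $A$ be the total of the sums over $x$ of the other slices. Then $nA+pB=1$. In particular, $A$ and $B$ are non-zero and $B\equiv1\pmod n$. There are two cases.

- *One $y$-slice.* Here $B$ is odd and $|B|<n$. Thus $B=1$ and $A=-a$.
- *Two $y$-slices.* Here $B$ is even and $|B|<2n$, so $B=1\pm n$. Since $|A|\le p$, we get $B=1-n$ and $A=p-a$.

In $NE_2$, each pair of slices interacts once. The two pairs of unlike slices contribute $AB$ in total. For signs $s,t$ we have $st=|s+t|-1$. So the remaining pair contributes at least $n(|A|-p)$ in the first case, and at least $p(|B|-n)$ in the second. Both cases give $E_2\ge e_2$.

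Let $g$ be any sign vector on $\mathbb Z_n$ with sum $1$. Take as slices $g(y)$, the constant $-1$, and any sign function of $x$ with sum $p-a$. This vector attains $e_1$ and $e_2$. The second gap holds because $NE_2$ is an integer.

In the first case $E_3=e_3$. In the second, the two $y$-slices have sums $B_1,B_2$ with $B_1+B_2=1-n$ and $|B_i|\le n-2$. Both sums are negative, so
$$3E_3=2-\frac{B_1^2+B_2^2}{n^2}>1.$$
This gives the third gap. Every final minimiser therefore has a single $y$-slice $g$, and every $g$ with sum $1$ occurs. Since $v_0=0$, we have $E_4=Q_v(g)/3$. ∎

**Theorem 10.** *For odd $N$ and weights strictly decreasing in $|k|$, it is NP-hard to compute $C_L^b(1)$ within additive error $2^{-N^2}$.*

*Proof.* Let $\tau=N^{-3N}$ and
$$w_k:=2-\mathbf 1_{|k|<n}-\tau\cos\frac{2\pi k}N-\tau^2\mathbf 1_{k_y\ne0}+\tau^3v_{k_y}.$$
On sign vectors, $Q_w=2-E_1-\tau E_2-\tau^2E_3+\tau^3E_4$. Since $|E_i|\le1$ and $6\tau<N^{-2N}$, Lemma 9 gives
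$$M(w)=2-e_1-\tau e_2-\tau^2e_3+\frac{\tau^3}3M_1(v).$$

Resetting $w_0$ to zero subtracts $(1-\tau)(\mathbb Ef)^2$ from the form. This amount is smallest at the existing maximisers, so $M(w)$ decreases by exactly $(1-\tau)/N^2$.

For $1\le k<(N-1)/2$, the cosine decreases by at least $8/N^2$ from $k$ to $k+1$. Thus $w_{k+1}-w_k\ge8\tau/N^2-2\tau^2$. After a symmetric rational rounding within $\tau^4$, the weights $b_k=1/w_k$ are positive and strictly decreasing in $|k|$. Each has $O(N\log N)$ bits.

Finally, $1\le M(w)\le3$, and $2^{-N^2}\le\tau^4$ because $N\ge165$. By Proposition 1, the stated accuracy determines $M(w)$ within $O(\tau^4)$. It therefore determines $M_1(v)$ within $O(\tau)$, which is less than $c_0/2$ for large $n$. ∎

Theorem 10 concerns the computation of polynomially many digits, and it does not exclude an approximation scheme for decreasing weights. For arbitrary weights, and assuming P ≠ NP, Theorem 8 and Proposition 2 place the approximation threshold between $1+c/2$ and $\pi/\sqrt8\approx1.11$. Our constant $c$ is very small, and we leave the exact threshold open.

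**Problem 1.** Is it NP-hard to approximate $C_L^b(1)$ within every fixed factor smaller than $\pi/\sqrt8$?

## Appendix A. Proof of Proposition 3

Let $N=2m+1$. Differentiating the Dirichlet kernel twice gives, for $1\le d\le m$,
$$\sum_{k=-m}^mk^2e^{2\pi ikd/N}=(-1)^dJ_d,\qquad J_d:=\frac{N\cos(\pi d/N)}{2\sin^2(\pi d/N)}.$$
Note that $J_1>\dots>J_m>0$.

For a sign vector $f$, put $s_x=(-1)^xf_{x\bmod N}$ for $x\in\mathbb Z$, so that $s_{x+N}=-s_x$. Let $c_d$ count the residues $x$ modulo $N$ with $s_x\ne s_{x-d}$. Then
$$\sum_{k=-m}^mk^2|\hat f_k|^2=\text{const}-4\sum_{d=1}^mJ_dc_d.$$
The vector $f_x=(-1)^x$, $0\le x<N$, has $c_d=d$. By summation by parts, it is a maximiser provided that every sign vector satisfies
$$\sum_{d=1}^rc_d\ge\binom{r+1}2\qquad(1\le r\le m).\tag{10}$$

Let $A_x$ count the positive entries among $s_{x-r},\dots,s_{x-1}$, and let $l=\min_xA_x$. Since $A_{x+N}=r-A_x$, we have $l\le A_x\le r-l$. The site $x$ contributes $r-A_x$ to the left side of (10) if $s_x=1$, and $A_x$ otherwise. Every contribution is therefore at least $l$.

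Starting from a minimum, $A_x$ goes from $l$ to $r-l$ in $N$ steps of size at most one. A step from $A_x=i$ to $A_{x+1}=i+1$ requires $s_x=1$ and contributes $r-i$. Hence
$$\sum_{d=1}^rc_d\ge Nl+\binom{r-2l+1}2\ge Nl+\binom{r+1}2-2lr.$$
This proves (10), since $N>2r$.

The maximiser has $|\hat f_k|=1/|\cos(\pi k/N)|$, and Proposition 1 gives (3). ∎

## Appendix B. Proof of Lemma 2

Let $P=\sum_\ell P_\ell\chi_{a_\ell}$ be the projection of $\psi$, so that $\|P\|^2=1-\varepsilon^2$. Set $g=|P|^2-1$.

Since $|g|\le|P-\psi|(|P|+1)$, we have $\|g\|_1\le2\varepsilon$. By (2), $\|g\|_3\le6^{1/3}+1<3$. Therefore
$$\|g\|^2\le\|g\|_1^{1/2}\|g\|_3^{3/2}\le8\sqrt\varepsilon.$$

The differences $a_\ell-a_{\ell'}$ with $\ell\ne\ell'$ are distinct and non-zero modulo $p$. Hence
$$\|g\|^2\ge\sum_{\ell\ne\ell'}|P_\ell|^2|P_{\ell'}|^2\ge(1-\varepsilon^2)^2-\max_\ell|P_\ell|^2.$$
Some label thus has $|P_\ell|\ge|P_\ell|^2\ge1-10\sqrt\varepsilon$. Taking for $\omega$ the phase of $P_\ell$, we obtain
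$$\|\psi-\omega\chi_{a_\ell}\|^2=2-2|P_\ell|\le20\sqrt\varepsilon.\qquad∎$$
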